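# A SHORT PROOF OF THE EXISTENCE CRITERION FOR LEAST ABSOLUTE DEVIATIONS FITTING OF THE MICHAELIS–MENTEN FUNCTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For data with positive concentrations, velocities and weights, Sabo proved that a least absolute deviations estimator for the Michaelis–Menten function exists if and only if some Michaelis–Menten curve fits at least as well as the best constant and the best line through the origin. We derive this criterion from one change of variables and the Weierstrass extreme value theorem. The same argument applies to any norm of the residual vector.

## 1. INTRODUCTION

In the Michaelis–Menten model of enzyme kinetics [5], the reaction velocity depends on the substrate concentration $S$ through the function

$$S\mapsto \frac{aS}{b+S},\qquad (a,b)\in\mathcal P:=\{(a,b): a>0,\ b>0\},$$

where $a=V_{\max}$ is the maximum velocity and $b=K_M$ is the Michaelis constant. Consider data $(w_i,S_i,V_i)$, $i=1,\ldots,m$, consisting of weights $w_i>0$, concentrations $S_i>0$ and velocities $V_i>0$. A *least absolute deviations estimator* is a global minimizer on $\mathcal P$ of

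$$F(a,b)=\sum_{i=1}^m w_i\left|\frac{aS_i}{b+S_i}-V_i\right|. \tag{1.1}$$

The set $\mathcal P$ is neither closed nor bounded, and a minimizer need not exist.

For least squares fitting of this model, Hadeler, Jukić and Sabo [3] exhibited data without an estimator and gave sufficient conditions for existence. General existence criteria compare the objective function with an *existence level*, which has to be determined separately for each model; see Demidenko [2] and Jukić [4].

For the function (1.1), the question was settled by Sabo [8, Theorem 3.1], using ideas from [2]. His proof is the only one known to us and is the basis of our comparison (for [2, 3, 4] we rely on published summaries). It obtains necessity from two limit computations. For sufficiency it follows a minimizing sequence $(a_n,b_n)$ through six possible degenerations:

(I) $b_n\to\infty$, with $a_n/b_n$ tending to zero, to a positive number, or to infinity;

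(II) $b_n$ bounded, with $a_n\to\infty$, $a_n\to0$, or $b_n\to0$.

Two of these cases also need an auxiliary family of comparison curves.

We give a proof that needs none of this analysis. We choose coordinates in which $\mathcal P$ is the interior of a closed half-strip and $F$ extends continuously to the boundary. The boundary points represent exactly the nonnegative constants and the lines through the origin with nonnegative slope. One coordinate is the fitted velocity at $S_1$, so a single summand of (1.1) makes the sublevel sets compact. Both directions of the criterion then follow from the existence of a minimum on the half-strip.

The criterion itself is Sabo's, and the tools are familiar. Adjoining limit functions to a model family is a standard device of nonlinear approximation [1], and fitted values have long been used as parameters under the name *expected-value parameters* [6, 7]. Our contribution is the proof obtained by combining them in the coordinates (3.3).

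Section 2 expresses the two weighted median sums of the criterion as minima. Section 3 contains the proof and two corollaries, and Section 4 gives two examples.

## 2. WEIGHTED MEDIAN OF DATA

Let $u_i,z_i>0$, $i=1,\ldots,m$. The continuous function $\alpha\mapsto\sum_i u_i|\alpha-z_i|$ is strictly decreasing to the left of $\min_i z_i$ and strictly increasing to the right of $\max_i z_i$. It therefore attains its minimum on $\mathbb R$, and every minimizer is positive. By definition, these minimizers are the *weighted medians* of the data. We write $\operatorname{med}_j(u_j,z_j)$ for any one of them.

This definition and the identity $w_i|kS_i-V_i|=w_iS_i\,|k-V_i/S_i|$ give, for every choice of the medians,

$$E_0:=\sum_{i=1}^m w_i\left|\operatorname{med}_j(w_j,V_j)-V_i\right|=\min_{c\ge0}\sum_{i=1}^m w_i|c-V_i|, \tag{2.1}$$

$$E_1:=\sum_{i=1}^m w_i\left|\operatorname{med}_j(w_jS_j,V_j/S_j)\,S_i-V_i\right|=\min_{k\ge0}\sum_{i=1}^m w_i|kS_i-V_i|. \tag{2.2}$$

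## 3. EXISTENCE RESULTS

**Theorem 3.1** (Sabo [8]). *Let $w_i,S_i,V_i>0$ for $i=1,\ldots,m$, $m\ge 2$, and let $E_0,E_1$ be given by (2.1)–(2.2). The function $F$ attains its infimum on $\mathcal P$ if and only if some $(a_0,b_0)\in\mathcal P$ satisfies*

$$F(a_0,b_0)\le E:=\min\{E_0,E_1\}. \tag{3.1}$$

*Proof.* On the half-strip $Q=[0,\infty)\times[0,1]$ define

$$H(c,t)=\sum_{i=1}^m w_i\left|\frac{cS_i}{(1-t)S_i+tS_1}-V_i\right|. \tag{3.2}$$

The denominators are positive, so $H$ is continuous. The first summand is $w_1|c-V_1|$, so the sublevel sets of $H$ are compact. Hence $H$ attains its minimum on $Q$ at some point $q$.

The substitution

$$a=\frac{c}{1-t},\qquad b=\frac{tS_1}{1-t} \tag{3.3}$$

maps the interior of $Q$ onto $\mathcal P$, with inverse $c=aS_1/(b+S_1)$, $t=b/(b+S_1)$, and it gives $F(a,b)=H(c,t)$. Since the interior is dense in $Q$, we have $\inf_{\mathcal P}F=H(q)$.

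On the three sides of $Q$,

$$H(c,0)=\sum_{i=1}^m w_i|c-V_i|,\qquad H(c,1)=\sum_{i=1}^m w_i\left|\frac{c}{S_1}S_i-V_i\right|,\qquad H(0,t)=H(0,0).$$

By (2.1)–(2.2), the minimum of $H$ on the boundary is therefore $E$.

Thus $\inf_{\mathcal P}F=H(q)\le E$, and every minimizer of $F$ satisfies (3.1). Conversely, assume (3.1). If $q$ is an interior point, its image under (3.3) minimizes $F$. If $q$ is a boundary point, then $F(a_0,b_0)\le E=H(q)=\inf_{\mathcal P}F$, so $(a_0,b_0)$ minimizes $F$. $\square$

As in [8, Corollary 3.1.1], the theorem yields data for which the infimum is not attained.

**Corollary 3.1.1.** *In the setting of Theorem 3.1, suppose that the $S_i$ are not all equal. If either $V_i$ or $V_i/S_i$ is independent of $i$, then there is no least absolute deviations estimator.*

*Proof.* Here $E=0$. For $(a,b)\in\mathcal P$, the function $aS/(b+S)$ is strictly increasing in $S>0$, while its quotient by $S$ is strictly decreasing. It cannot pass through all the data, so $F(a,b)>0$ and (3.1) fails. $\square$

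The proof of the theorem also covers other measures of fit, including weighted least squares and the maximum deviation.

**Corollary 3.1.2.** *Let $S_i>0$ and $V_i\in\mathbb R$ for $i=1,\ldots,m$, and let $\|\cdot\|$ be any norm on $\mathbb R^m$. The function*

$$(a,b)\mapsto\left\|\left(\frac{aS_i}{b+S_i}-V_i\right)_{i=1}^m\right\|$$

*attains its infimum on $\mathcal P$ if and only if one of its values on $\mathcal P$ is at most*

$$\min\left\{\min_{c\ge0}\left\|(c-V_i)_{i=1}^m\right\|,\ \min_{k\ge0}\left\|(kS_i-V_i)_{i=1}^m\right\|\right\}. \tag{3.4}$$

*Proof.* Replace the weighted sum in (3.2) by the given norm of the residual vector. Then $H$ is continuous, and by equivalence of norms $H(c,t)\ge\gamma|c-V_1|$ for some $\gamma>0$. So $H$ attains its minimum on $Q$ and on each side of $Q$, and its minimum on the boundary is (3.4). The rest of the proof of Theorem 3.1 applies with (3.4) in place of $E$. $\square$

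## 4. NUMERICAL EXAMPLES

The first example has strict inequality in (3.1). The second shows why equality must be allowed.

**Example 1.** Take the data of [8, Example 1]:

| $w_i$ | 1 | 1 | 1 | 1 | 1 |
|---|---|---|---|---|---|
| $S_i$ | 1 | 2 | 3 | 4 | 5 |
| $V_i$ | 0.07 | 6.84 | 2.15 | 0.19 | 2.03 |

The medians in (2.1) and (2.2) are $2.03$ and $0.406$, and $E_0=E_1=8.73$. The curve with $b=1$ through the last data point has $a=2.436$, and

$$F(2.436,1)=1.148+5.216+0.323+1.7588+0=8.4458<E.$$

Hence an estimator exists.

**Example 2.** Take the points $(1,1)$, $(1,3)$, $(2,1)$, $(2,3)$ with unit weights. We have $|y-1|+|y-3|\ge2$, with equality exactly for $1\le y\le3$. It follows that $F\ge4$ and $E_0=E_1=4$.

For every $b>0$, the curve with $a=b+1$ takes the value $1$ at $S=1$ and a value between $1$ and $2$ at $S=2$. Thus $F(b+1,b)=4$, and estimators exist although $F$ is nowhere smaller than $E$.

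The sequence $(n+1,n)$ is minimizing and unbounded. The boundedness of minimizing sequences asserted in the proof in [8] should therefore be read with the proviso that $(a_0,b_0)$ is not already optimal. In the coordinates (3.3), the estimators $(b+1,b)$ form the segment $c=1$, $0<t<1$, whose endpoints are an optimal constant and an optimal line. The last sentence of the proof of Theorem 3.1 covers the case where $q$ is one of these endpoints.

## References

[1] BRAESS, D.: *Nonlinear Approximation Theory*, Springer, Berlin, 1986.

[2] DEMIDENKO, E.: *Criteria for unconstrained global optimization*, J. Optim. Theory Appl. **136** (2008), 375–395.

[3] HADELER, K. P.—JUKIĆ, D.—SABO, K.: *Least-squares problems for Michaelis–Menten kinetics*, Math. Methods Appl. Sci. **30** (2007), 1231–1241.

[4] JUKIĆ, D.: *A necessary and sufficient criterion for the existence of the global minima of a continuous lower bounded function on a noncompact set*, J. Comput. Appl. Math. **375** (2020).

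[5] MICHAELIS, L.—MENTEN, M. L.: *Die Kinetik der Invertinwirkung*, Biochem. Z. **49** (1913), 333–369.

[6] RATKOWSKY, D. A.: *Handbook of Nonlinear Regression Models*, Marcel Dekker, New York, 1990.

[7] ROSS, G. J. S.: *Nonlinear Estimation*, Springer, New York, 1990.

[8] SABO, K.: *Least absolute deviations problem for the Michaelis–Menten function*, Math. Slovaca **67** (2017), doi:10.1515/ms-2016-0264.
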